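# How Many Anchor Points Do Local Low-Rank Hawkes Processes Need?

Claude

*Autonomous unpublished manuscript*

***Abstract*—A local low-rank Hawkes process writes the parameters of all user-item pairs as a Gaussian-weighted average of low-rank matrices, one for each anchor point. Suppose that users and items have positions in Euclidean cubes of dimensions $d\ge d'$, and that the true parameters are bounded, locally of rank $r$, and $\alpha$-Hölder. Covering the pairs with anchors gives accuracy $\varepsilon$ with $O(\varepsilon^{-(d+d')/\alpha})$ anchors. We show that $O(\varepsilon^{-d/\alpha})$ anchors suffice, which is the square root of the covering number when $d=d'$. The anchors lie on a diagonal, the bandwidth is small, and the local models are nonnegative and of rank at most $r+3$. For bounded local rank, no product kernel, distance, or anchor set improves this order in the worst case. For $r\ge2$ we also determine the number of anchors needed at each Gaussian bandwidth, up to logarithmic factors. At a constant bandwidth the covering number is necessary. For uniformly sampled anchors and polynomially bounded local models, it is necessary up to logarithmic factors at every bandwidth. These results concern what the model can represent, not its estimation.**

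***Index Terms*—Hawkes Process; Kernel Smoothing; Anchor Points; Lower Bounds**

## I. Introduction

Hawkes processes are a standard model for repeated interactions between users and items. With $m$ users and $n$ items, the base intensities and the self-exciting coefficients form two $m\times n$ matrices, which Du et al. [1] take to be of low rank. Shang and Sun [2] require low rank only locally. They attach low-rank matrices to $q$ anchor pairs and combine them with normalized Gaussian weights.

The number $q$ determines the cost of this model. The global algorithm of [2] works with $m\times qn$ matrices, and the parallel algorithm uses one machine per anchor. In [2] the anchors are sampled uniformly and the bandwidth is $0.8$. Clustering is reported to give no significant gain, and the effect of $q$ is studied only experimentally.

The natural theoretical answer is a covering number. Suppose that users and items have positions in $[0,1]^d$ and $[0,1]^{d'}$, with $d\ge d'$, and that the local structure is $\alpha$-Hölder. Accuracy $\varepsilon$ then corresponds to the length scale $\delta=\varepsilon^{1/\alpha}$. Placing an anchor within $\delta$ of every pair takes about $\delta^{-(d+d')}$ anchors.

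In this paper, we show that about $\delta^{-d}$ anchors suffice in the same model, and that this order is optimal. A Gaussian kernel never vanishes, so after normalization an anchor can govern pairs that are far from it. If all anchors lie on a diagonal, each one governs a thin strip that matches groups of users to groups of items. Unrelated low-rank blocks along a matching fit into a single low-rank matrix.

We also show that the saving requires changing both the bandwidth and the anchor rule of [2]. Table I summarizes the results.

**TABLE I.** Worst-case number of anchors for root-mean-square error $\varepsilon$. Here $r\ge2$, and the local models have a fixed rank bound $R\ge r+3$.

| Design | Number of anchors | Theorems |
|---|---|---|
| Best product kernel, distance, and anchors | $\Theta(\delta^{-d})$ | 1, 2 |
| Gaussian bandwidth $h\in[\delta,1]$, best anchors | $h^{d'}\delta^{-(d+d')}$, up to logarithms | 1, 3 |
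| Constant Gaussian bandwidth, best anchors | $\Theta(\delta^{-(d+d')})$ | 1, 3 |
| Uniformly sampled anchors, best Gaussian bandwidth, local entries polynomial in $1/\varepsilon$ | at least $\delta^{-(d+d')}$, up to logarithms | 4 |

## II. Related Work

Local low-rank matrix approximation, including the Hölder assumption used below, is due to Lee et al. [3], [4]. There a local model describes the entries near its anchor, so the anchors have to cover the pairs. In [2] the local models enter one joint likelihood, which allows them to be used in other ways. The theorems of [2] concern optimization. We know of no earlier worst-case guarantee below the covering number for this model, and of no lower bound on its number of anchors.

Ding and Zhai [5] prove that gated mixtures of low-rank matrices are universal approximators. Their gates can be chosen separately for every entry, and two components then suffice. A kernel gate is a user factor times an item factor, followed by normalization. This restriction is what makes the number of components matter.

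Our proofs use several known ideas.

- Grouping pairs by their midpoints to obtain induced matchings goes back to Ruzsa and Szemerédi [6]. We follow Alon, Moitra, and Sudakov [7], including their greedy coloring step.
- We bound matrix factors by the maximal-volume principle [8].
- Theorem 2 counts sign patterns with Warren's theorem [9], as in [10].
- Theorems 3 and 4 use a Hadamard matrix with rank-one blocks, an example of a Monarch matrix [11].
- The localization in Theorem 3 is inspired by the sliding paraboloids of elliptic regularity theory [12].

## III. Model

### A. Background on Hawkes Processes

The events of a pair $(u,i)$ are observed on $[0,1]$, starting from an empty history. Their conditional intensity is
$$\lambda_{ui}(t)=H_{ui}+A_{ui}\sum_{t_j<t}e^{-(t-t_j)/\sigma}.\tag{1}$$
We first approximate a single parameter matrix $H$, and return to the pair $(H,A)$ in Section VI.

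### B. Locally Low-Rank Parameters

Fix integers $d\ge d'\ge1$ and $r\ge1$, and an exponent $0<\alpha\le1$. Put $D=d+d'$. User $u$ has a position $x_u\in[0,1]^d$, and item $i$ has a position $y_i\in[0,1]^{d'}$. Positions may repeat, and $|\cdot|$ denotes the Euclidean norm.

We write $H\in\mathcal L(r)$ if there is a map $T:[0,1]^D\to[0,1]^{m\times n}$ such that
$$H_{ui}=T(x_u,y_i)_{ui},\qquad \operatorname{rank}T(s)\le r,\qquad \|T(s)-T(\tilde s)\|_{\max}\le|s-\tilde s|^\alpha$$
for all $u,i,s,\tilde s$. The sizes $m,n$ and the positions are arbitrary.

### C. Kernel Smoothing and Error Criteria

Let $s_\tau=(a_\tau,b_\tau)\in[0,1]^D$, $\tau=1,\dots,q$, be anchors, with repetition allowed. Define
$$K_h(v,s)=e^{-|s-v|^2/(2h^2)},\qquad Q(s)=\sum_\tau K_h(s_\tau,s),\qquad W_\tau(s)=\frac{K_h(s_\tau,s)}{Q(s)}.$$
Given local models $H^1,\dots,H^q\in\mathbb R^{m\times n}$, the smoothed matrix is
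$$\widehat H_{ui}=\sum_{\tau=1}^qW_\tau(x_u,y_i)\,H^\tau_{ui}.\tag{2}$$
Substituting $\widehat H$ and the analogous $\widehat A$ into (1) gives the intensity in [2, eq. (7)]. We use Euclidean distance, whereas [2] suggests cosine distance. Theorem 2 covers both.

Our upper bound is entrywise and uses nonnegative local models. Our lower bounds hold for the root-mean-square (RMS) error $\|\widehat H-H\|_F/\sqrt{mn}$ and allow either sign.

Throughout,
$$0<\varepsilon\le1/4,\qquad\delta=\varepsilon^{1/\alpha},\qquad\ell=\log(1/\varepsilon).$$
Positive constants $c,C,C_0,\dots$ depend only on $d,d',\alpha,r$ unless stated otherwise. The symbol $\circ$ denotes the entrywise product. A scalar added to a matrix is added to every entry.

## IV. Diagonal Anchor Points

### A. Completing a Matching

**Lemma 1.** *Let $I_1,\dots,I_t$ be disjoint sets of users and $J_1,\dots,J_t$ disjoint sets of items. Let $B_j\in[0,1]^{I_j\times J_j}$ have rank at most $r$. There is a matrix $F$ of rank at most $r+3$, with entries in $[0,rt^2]$, that equals $B_j$ on each $I_j\times J_j$ and vanishes outside $(\bigcup I_j)\times(\bigcup J_j)$.*

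*Proof.* Choose a basis of the row space of $B_j$ from among its rows so as to maximize the spanned volume. Every row has coefficients in $[-1,1]$ in this basis, since otherwise an exchange would increase the volume. Hence $(B_j)_{ui}=\langle U_u,V_i\rangle$ with $U_u,V_i\in[-1,1]^r$. For $u\in I_j$ and $i\in J_{j'}$, set
$$F_{ui}=\langle U_u,V_i\rangle+r(j-j')^2,$$
and set all other entries to zero. The first term has rank at most $r$ and absolute value at most $r$. The second has rank at most $3$, vanishes when $j=j'$, and is at least $r$ otherwise. □

For illustration, take $k$ groups of users at positions $j/k$ and $k$ groups of items at positions $j'/k$, with $k^2$ unrelated rank-$r$ blocks. Put anchors at $(t/2k,t/2k)$ for $t=2,\dots,2k$. The nearest anchor to block $(j,j')$ is the one with $t=j+j'$, so the blocks assigned to each anchor form a matching. By Lemma 1, these $2k-1$ anchors reproduce all $k^2$ blocks as $h\to0$.

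### B. Anchor Point Selection

Write $x=(x',x'')$, where $x'$ consists of the first $d'$ coordinates. The *diagonal* is
$$\Delta=\{(x,x'):x\in[0,1]^d\}\subset[0,1]^D.$$
The orthogonal projection onto its linear span is
$$\Pi(x',x'',y)=\Big(\frac{x'+y}2,\;x'',\;\frac{x'+y}2\Big),$$
and $\Pi$ maps $[0,1]^D$ into $\Delta$.

Fix a sufficiently large constant $C_0$. For $0<\eta\le1$, call a set $\mathcal S\subset[0,1]^D$ of sites *$\eta$-admissible* if

- $|\mathcal S|\le C_0\eta^{-d}$;
- every point of $\Delta$ is within $C_0\eta$ of a site;
- every site is within $C_0\eta^2$ of $\Delta$.

A regular grid on $\Delta$ is admissible. The third condition allows the sites to be actual user-item pairs whenever users and items are $\eta^2$-dense in their cubes.

### C. Approximation Analysis

**Theorem 1.** *Let $h>0$ and $\eta=\min\{1,\max\{\delta,h\sqrt\ell\}\}$. On any $\eta$-admissible set of sites one can place*
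$$q\le C\,\eta^{d'}\delta^{-D}$$
*anchors with the following property. For every $H\in\mathcal L(r)$ there are local models of rank at most $r+3$, with entries in $[0,\varepsilon^{-C}]$, such that $\|\widehat H-H\|_{\max}\le\varepsilon$. In particular, $q\le C\delta^{-d}$ when $h\le\delta/\sqrt\ell$.*

*Proof.* We will place the same number $M$ of anchors at each site. The total weight of site $v$ at a point $s$ is then
$$w_v(s)=\frac{K_h(v,s)}{\sum_{v'\in\mathcal S}K_h(v',s)}.$$

*Weights.* Since $|v-\Pi v|\le C_0\eta^2$, Pythagoras' theorem gives, uniformly in $s$ and $v$,
$$|s-v|^2=|\Pi(s-v)|^2+|s-\Pi s|^2+O(\eta^2).$$
Some site $v^*$ is within $C_0\eta$ of $\Pi s$. Thus there is a constant $C_1$ such that
$$|s-v|^2-|s-v^*|^2\ge|\Pi(s-v)|^2-C_1\eta^2.$$
Let $\Lambda$ be a constant with $\Lambda^2\ge\max\{D,C_1\}$, to be fixed below. Call $v$ *active* at $s$ if $|\Pi(s-v)|\le\Lambda\eta$. If $\eta=1$, every site is active. Otherwise $\eta^2\ge h^2\ell$, and an inactive site satisfies
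$$w_v(s)\le\frac{K_h(v,s)}{K_h(v^*,s)}\le\varepsilon^{(\Lambda^2-C_1)/2}.\tag{3}$$

*Cells.* Divide both position cubes into cells of side $1/N$, where $N=\lceil2^{1/\alpha}\sqrt D/\delta\rceil$. On each product of a user cell and an item cell, replace $H$ by the corresponding block of $T(s_0)$, where $s_0$ is the center of the product. The resulting matrix $\bar H$ has blocks of rank at most $r$, and $\|\bar H-H\|_{\max}\le\varepsilon/2$.

*Matchings.* For each site $v$, form a bipartite graph $G_v$ on the user cells and the item cells. Two cells are adjacent if $v$ is active at some point of their product.

Suppose that $v$ is active at two points whose difference is $(\xi,\zeta)\in\mathbb R^d\times\mathbb R^{d'}$. Then
$$\tfrac12|\xi'+\zeta|^2+|\xi''|^2=|\Pi(\xi,\zeta)|^2\le4\Lambda^2\eta^2,$$
so $|\xi|$ and $|\zeta|$ differ by at most $3\Lambda\eta$. Since $\eta N\ge1$, user cells have degree at most $k_1$ and item cells have degree at most $k_2$, for integers
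$$k_1\le C_\Lambda(\eta N)^{d'},\qquad k_2\le C_\Lambda(\eta N)^d.$$

Say that distinct edges $(I,J)$ and $(\tilde I,\tilde J)$ *conflict* if $(I,\tilde J)$ or $(\tilde I,J)$ is an edge. This includes edges with a common endpoint. Each edge conflicts with fewer than $2k_1k_2$ others, and there are at most $N^D$ edges. Greedy coloring therefore partitions the edges into
$$M=\min\{2k_1k_2,\,N^D\}$$
conflict-free classes, some possibly empty. Each class is an induced matching.

*Local models.* Apply Lemma 1 to the blocks of $\bar H$ in class $j$, obtaining a matrix $F_{v,j}$. Because the matching is induced, $F_{v,j}$ vanishes on every edge of $G_v$ outside that class. Hence $F_v=\sum_jF_{v,j}$ equals $\bar H$ on every edge of $G_v$.

Give the $M$ anchors at $v$ the local models $MF_{v,1},\dots,MF_{v,M}$. These matrices and $F_v$ have entries in $[0,rN^{3D}]$. Each anchor has weight $w_v/M$, so
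$$\widehat H_{ui}=\sum_vw_v(x_u,y_i)\,(F_v)_{ui}.$$

*Error.* Every active site contributes the value $\bar H_{ui}$, and the weights sum to one. By (3),
$$|\widehat H_{ui}-\bar H_{ui}|\le C_0\delta^{-d}\cdot rN^{3D}\cdot\varepsilon^{(\Lambda^2-C_1)/2}.$$
The product of the first two factors is at most $\varepsilon^{-C_2}$, where $C_2$ does not depend on $\Lambda$. A sufficiently large constant $\Lambda$ makes the right side at most $\varepsilon/2$. Finally,
$$q=|\mathcal S|M\le C\eta^{-d}(\eta N)^D\le C\eta^{d'}\delta^{-D}.$$
The anchors do not depend on $H$. □

If signs are unrestricted, the quadratic term in Lemma 1 can be dropped, and the same proof gives local rank $r$.

## V. Lower Bounds

Let $\kappa\ge7$ be a sufficiently large constant depending only on $D$, and assume $\varepsilon\le1/(4\kappa)$. Put $\theta=\kappa\varepsilon$. In this section, $N$ is the largest power of two with $2\theta N^\alpha\le1$. Thus $c/\delta\le N\le1/\delta$.

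Let $\mathcal X\subset[0,1]^d$ and $\mathcal Y\subset[0,1]^{d'}$ be the grids with coordinates $(j-\frac12)/N$, $j=1,\dots,N$. Define the bump
$$\psi(z)=\max\{0,\,1-2N|z|\}.$$
Bumps centered at distinct grid points do not overlap. A function $\frac12+\theta\sum_g\pm\psi(z-g)$, with $g$ ranging over a grid, therefore takes values in $[\frac14,\frac34]$. Its increments are at most
$$2\theta\min\{1,N|z-\tilde z|\}\le|z-\tilde z|^\alpha.\tag{4}$$

### A. Arbitrary Product Kernels

Consider (2) with any weights of the form
$$W_\tau(u,i)=\frac{f_\tau(u)g_\tau(i)}{\sum_kf_k(u)g_k(i)},\qquad f_\tau,g_\tau\ge0,\tag{5}$$
where the denominators are positive. This includes every product kernel and every distance, even when they are chosen with knowledge of $H$.

**Theorem 2.** *There is $H\in\mathcal L(1)$, with entries in $[\frac14,\frac34]$, with the following property. If the weights have the form (5), the local ranks are at most $R$, and $q(R+1)\le c\delta^{-d}$, then $|\widehat H_{ui}-H_{ui}|\ge\theta$ for more than a tenth of the pairs. In particular, the RMS error exceeds $\varepsilon$.*

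*Proof.* Put one user at each point of $\mathcal X$, and take $n=N^d$ items at arbitrary positions. For a sign matrix $S\in\{\pm1\}^{n\times n}$, let $H=\frac12+\theta S$. The map
$$T(x,y)_{ui}=\tfrac12+\theta\sum_{u'}\psi(x-x_{u'})S_{u'i}$$
has identical rows, so (4) shows that $H\in\mathcal L(1)$.

Let $k=\lfloor n/100\rfloor$ and suppose that $q(R+1)\le k$. Warren's theorem [9] states that $a$ real polynomials of degree at most two in $b\le a$ variables attain at most $(8ea/b)^b$ sign vectors in $\{\pm1\}^a$. The matrices of rank at most $k$ without zero entries therefore have at most
$$(4en/k)^{2nk}\le2^{0.21n^2}$$
sign patterns. A Hamming ball of radius $n^2/10$ contains at most $2^{0.47n^2}$ patterns. Choose $S$ outside all such balls centered at these patterns.

Given a model, choose $t>\frac12$ so that $\widehat H$ has no entry in $(\frac12,t]$. The matrix $\widehat H-t$ has the same signs as
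$$\sum_\tau(f_\tau g_\tau^\top)\circ(H^\tau-t),$$
whose rank is at most $q(R+1)\le k$. These signs disagree with $S$ on more than a tenth of the entries. At each such entry, $|\widehat H_{ui}-H_{ui}|\ge\theta$. □

### B. Effect of the Bandwidth

We return to Gaussian weights. Let $\Phi$ and $\Psi$ be Hadamard matrices of orders $N^{d'}$ and $N^d$, with columns indexed by $\mathcal Y$ and $\mathcal X$, respectively. The users are pairs $(x,j)$, where $x\in\mathcal X$ is the position and $j$ is a row of $\Phi$. The items are pairs $(y,l)$, where $y\in\mathcal Y$ is the position and $l$ is a row of $\Psi$. There are $n=N^D$ of each. Define
$$S_{(x,j),(y,l)}=\Phi_{jy}\Psi_{lx},\qquad H^*=\tfrac12+\theta S.$$
To see that $H^*\in\mathcal L(2)$, take
$$T(s)_{(x,j),(y,l)}=\tfrac12+\theta\sum_{(\tilde x,\tilde y)\in\mathcal X\times\mathcal Y}\psi\big(s-(\tilde x,\tilde y)\big)\,\Phi_{j\tilde y}\Psi_{l\tilde x}.$$
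At most one summand is nonzero, that summand has rank one, and (4) applies.

For an $n\times n$ matrix $Y$, let $e_Y(x,y)$ be the mean of $(Y-H^*)^2/\theta^2$ over the $n$ entries with position $(x,y)$. If $Y$ has RMS error at most $\varepsilon$, then
$$\sum_{x,y}e_Y(x,y)\le n/\kappa^2.\tag{6}$$
We identify a function on $\mathcal X\times\mathcal Y$ with the corresponding block-constant matrix.

**Lemma 2.** *For every $\mu:\mathcal X\times\mathcal Y\to[0,1]$ and every $Y$,*
$$\operatorname{rank}\big(\mu\circ(Y-\tfrac12)\big)\ge\sum_{x,y}\mu(x,y)^2\big(1-e_Y(x,y)\big).$$

*Proof.* The columns of $\Psi$ are orthogonal, so the Gram matrix of the rows of $\mu\circ S$ is block diagonal. Its block for $x$ is $N^d\,\Phi\operatorname{diag}(\mu(x,\cdot)^2)\Phi^\top$. The singular values of $\mu\circ S$ are thus the numbers $\sqrt n\,\mu(x,y)$, each at most $\sqrt n$. If the rank in the statement is $k$, the Eckart–Young theorem gives
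$$\theta^2n\sum\mu^2e_Y=\big\|\mu\circ(Y-\tfrac12)-\theta\,\mu\circ S\big\|_F^2\ge\theta^2n\Big(\sum\mu^2-k\Big).\qquad\square$$

Each Gaussian kernel is a product of a user factor and an item factor. Consequently, for local ranks at most $R$,
$$\operatorname{rank}\big(\mu\circ(\widehat H-\tfrac12)\big)\le q(R+1)\quad\text{whenever}\quad\mu(x,y)=f(x)\,Q(x,y)\,g(y).\tag{7}$$
The denominator $Q$ can vary by exponentially large factors. The next proof chooses $f$ and $g$ to compensate for this.

**Theorem 3.** *For every $h>0$ and every anchor set, if local models of rank at most $R$ approximate $H^*$ with RMS error at most $\varepsilon$, then*
$$q(R+1)\ge c\,\delta^{-D}\min\{1,\max\{\delta,h\}\}^{d'}.$$

*Proof.* Write $e=e_{\widehat H}$, and suppose first that $h<1/N$. By (6), some $y_0\in\mathcal Y$ satisfies $\sum_xe(x,y_0)\le N^d/2$. The function $\mu=\mathbf 1\{y=y_0\}$ has the form (7), with $f(x)=1/Q(x,y_0)$. Lemma 2 gives $q(R+1)\ge N^d/2$, as required.

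Now let $h\ge1/N$ and $\bar h=\min\{h,1\}$. For $z\in[0,1]^{d'}$ and $y\in\mathbb R^{d'}$, put
$$G_{z,x}(y)=Q(x,y)\,e^{-|y-z|^2/(2h^2)},\qquad\mu_z(x,y)=\frac{G_{z,x}(y)}{\max_{\mathbb R^{d'}}G_{z,x}}.$$
Then $\mu_z$ takes values in $[0,1]$ and has the form (7).

The function $\log G_{z,x}(y)+|y|^2/h^2$ is the logarithm of a sum of exponentials of affine functions of $y$, so it is convex. Hence
$$\log G_{z,x}(y+\xi)\ge\log G_{z,x}(y)+\frac{\langle\bar b(x,y)+z-2y,\ \xi\rangle-|\xi|^2}{h^2},\tag{8}$$
where $\bar b(x,y)=\sum_\tau W_\tau(x,y)\,b_\tau$ lies in $[0,1]^{d'}$ and does not depend on $z$.

*Each $\mu_z$ has large mass.* At a maximizer $y^*$ of $G_{z,x}$ the gradient vanishes. Thus $y^*=(\bar b(x,y^*)+z)/2$, which lies in the cube, and (8) gives
$$\mu_z(x,y)\ge e^{-|y-y^*|^2/h^2}.$$
At least $(\bar hN/2)^{d'}$ points of $\mathcal Y$ are within $\bar h$ of $y^*$ in every coordinate. Summing over these points and over $x$ yields
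$$\sum_{x,y}\mu_z(x,y)^2\ge n\,\bar h^{d'}\,\big(2\exp(2)\big)^{-d'}.\tag{9}$$

*No position has large average weight.* Taking $\xi=(\bar b(x,y)+z-2y)/2$ in (8) gives
$$\mu_z(x,y)^2\le\exp\Big(-\frac{|\bar b(x,y)+z-2y|^2}{2h^2}\Big).$$
Together with $\mu_z\le1$, this implies
$$\int_{[0,1]^{d'}}\mu_z(x,y)^2\,dz\le(2\pi)^{d'/2}\bar h^{d'}.\tag{10}$$

Apply Lemma 2 and (7) to each $\mu_z$, and integrate over $z$. By (6), (9), and (10),
$$q(R+1)\ge n\,\bar h^{d'}\Big(\big(2\exp(2)\big)^{-d'}-(2\pi)^{d'/2}\kappa^{-2}\Big).$$
The bracket is a positive constant when $\kappa$ is large enough. □

### C. Effect of Random Anchor Points

Let $L\le N$ be a power of two. Call the anchors *$L$-balanced* if each of the $L^D$ subcubes of side $1/L$ contains between $q/(2L^D)$ and $2q/L^D$ of them. In this subsection, constants may also depend on a fixed exponent $p>0$.

**Lemma 3.** *Let the anchors be $L$-balanced and let $h>0$. If local models of rank at most $R$, with entries in $[-\varepsilon^{-p},\varepsilon^{-p}]$, approximate $H^*$ with RMS error at most $\varepsilon$, then*
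$$q(R+1)\ge c\,N^d\big(L/\sqrt\ell\big)^{d'}.$$

*Proof.* We may assume $q\le N^D$.

*Case $h\ge1/L$.* Put $\bar h=\min\{h,1\}$. For any $s$ in the cube, at least $(\bar hL)^D$ subcubes lie within $2\bar h$ of $s$ in every coordinate. Therefore
$$Q(s)\ge\tfrac12\exp(-2D)\,q\,\bar h^D.$$
In one coordinate, the maxima of the Gaussian over the $L$ intervals sum to at most $3+\sqrt{2\pi}\,hL\le6hL$. Together with $Q\le q$, this gives $Q(s)\le2q(6\bar h)^D$.

Thus $\mu=Q/\max Q$ is bounded below by a constant $c_1>0$ depending only on $D$. Lemma 2, (6), and (7) give $q(R+1)\ge n(c_1^2-\kappa^{-2})$. For large $\kappa$ this is at least $cN^D$, which suffices.

*Case $h<1/L$.* Every point $s$ has an anchor within $\sqrt D/L$. For a constant $\Lambda\ge\sqrt D$, an anchor at distance at least $\Lambda\sqrt\ell/L$ from $s$ therefore has weight at most $\exp(-(\Lambda^2\ell-D)/2)$. Choose $\Lambda$ so large that
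$$N^D(\varepsilon^{-p}+1)\exp\big(-(\Lambda^2\ell-D)/2\big)\le\varepsilon.\tag{11}$$

Let $\rho$ be the smallest power of $1/2$ that is at least $\min\{1,\Lambda\sqrt\ell/L\}$. Partition $[0,1]^D$ into boxes of side $\rho$. For a box $B$, let $\mathcal J_B$ index the anchors in $B$ and in the boxes touching it. Balance gives $|\mathcal J_B|\le2\cdot3^Dq\rho^D$.

On the entries with position in $B$, define
$$Y=\tfrac12+\sum_{\tau\in\mathcal J_B}W_\tau\circ(H^\tau-\tfrac12).$$
By (11), $\|Y-\widehat H\|_{\max}\le\varepsilon$. The average of $e_Y$ is therefore at most $4/\kappa^2\le1/2$.

Consequently, some box $B$ and some $y_0\in\mathcal Y$ determine a slice $B\cap(\mathcal X\times\{y_0\})$ of $(\rho N)^d$ grid points on which the average of $e_Y$ is at most $1/2$. Let $\mu$ be the indicator of this slice. On the slice, $Q$ depends only on $x$, so $\mu\circ(Y-\frac12)$ has rank at most $|\mathcal J_B|(R+1)$. Lemma 2 gives
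$$2\cdot3^Dq\rho^D(R+1)\ge(\rho N)^d/2.$$
The claim follows from $\rho\le2\Lambda\sqrt\ell/L$. □

**Theorem 4.** *Draw $q$ anchors independently and uniformly from the user-item pairs of $H^*$. With probability at least $1-\varepsilon$, the following holds for all $h>0$ and all $R$. If local models of rank at most $R$, with entries in $[-\varepsilon^{-p},\varepsilon^{-p}]$, have RMS error at most $\varepsilon$, then*
$$q(R+1)^2\ge c\,\delta^{-D}\,\ell^{-(d'+1)}.$$

*Proof.* We may assume $q\le N^D$. For a large constant $C_3$, let $L$ be the largest power of two with $q/L^D\ge C_3\ell$. Take $L=1$ if there is none. In either case, $L\le N$ and $L\ge c(q/\ell)^{1/D}$.

Every anchor set is $1$-balanced. If $L>1$, each subcube has probability $L^{-D}$. By the Chernoff bound, balance fails with probability at most $2N^D\exp(-C_3\ell/8)\le\varepsilon$.

When balance holds, Lemma 3 gives
$$q^{d/D}(R+1)\ge c\,N^d\,\ell^{-d'/D-d'/2}.$$
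Raise both sides to the power $D/d\le2$, and use $d'\le d$. □

Theorems 1 and 4 separate the two anchor rules on the same instance. The sites $(x,x')$ with $x\in\mathcal X$ are positions of actual user-item pairs, and they are $\delta$-admissible. With $O(\delta^{-d})$ anchors at these sites, polynomially bounded nonnegative local models of rank at most five approximate $H^*$ within $\varepsilon$. Under the same restrictions, uniform sampling needs $\delta^{-(d+d')}$ anchors, up to logarithmic factors.

## VI. Results for Event Sequences

We now measure error by the Kullback–Leibler (KL) divergence from the true law of a pair's event sequence to its law under the model. Averaged over all pairs, this is the expected excess negative log-likelihood.

**Theorem 5.** *Fix $R\ge r+3$. Consider all processes (1) with $H,A\in\mathcal L(r)$ and $H\ge1/4$. Approximate them using weights (5) and nonnegative local models of rank at most $R$. As $\gamma\to0$, the worst-case number of anchors needed for average KL divergence at most $\gamma$ is*
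$$\Theta\big(\gamma^{-d/(2\alpha)}\big),$$
*where the constants may depend on $R$. The Gaussian kernel with diagonal anchors attains this order.*

*Proof.* For the upper bound, let $\varepsilon\le1/8$. Apply Theorem 1 to both $H$ and $A$, with the same anchors and $h=\delta/\sqrt\ell$. Let $\nu(t)$ count the events of a pair before time $t$. The model intensity satisfies $\widehat\lambda\ge1/8$ and $|\widehat\lambda-\lambda|\le\varepsilon(1+\nu)$.

Since $\lambda\le1+\nu$, the process $1+\nu$ is dominated by a rate-one Yule process. Hence $\mathbb E(1+\nu(t))^2\le2e^{2t}$. The point-process likelihood formula [13] and the inequality $\log z\le z-1$ give
$$\mathrm{KL}=\mathbb E\int_0^1\Big(\lambda\log\frac\lambda{\widehat\lambda}-\lambda+\widehat\lambda\Big)dt\le\mathbb E\int_0^1\frac{(\lambda-\widehat\lambda)^2}{\widehat\lambda}\,dt\le60\,\varepsilon^2.$$
Take $\varepsilon=\sqrt{\gamma/60}$.

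For the lower bound, take $\varepsilon=\sqrt\gamma$, the matrix $H$ of Theorem 2, and $A=0$. The probability of observing no event is $e^{-H_{ui}}$ under the true process and $e^{-\widehat H_{ui}}$ under the model, whatever $\widehat A$ is. If $|\widehat H_{ui}-H_{ui}|\ge\theta$, these probabilities differ by at least $\theta/e$. Pinsker's inequality then gives $\mathrm{KL}\ge\theta^2/4$ for that pair.

If $q(R+1)\le c\delta^{-d}$, this happens for more than a tenth of the pairs. The average divergence then exceeds $\kappa^2\varepsilon^2/40>\gamma$. □

## VII. Conclusions

For Hölder locally low-rank parameters with Euclidean positions, the model of [2] needs $\Theta(\varepsilon^{-d/\alpha})$ anchors of bounded local rank in the worst case. Diagonal anchors with a small bandwidth attain this order, and no product kernel improves it. At a constant bandwidth, no placement improves on the covering order when $r\ge2$. This is consistent with the absence of a gain from clustering reported in [2].

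Three questions remain. Theorems 1 and 3 differ by a factor of up to $\ell^{d'/2}$ at intermediate bandwidths. We do not know whether Theorem 4 holds without the bound on the local entries. Finally, we have not shown that the nuclear-norm penalties of [2] select the local models constructed here, and fitting such models efficiently from events is open.
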